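# Decomposing Isotonic Regression without Optimality Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given that recursive partitioning solves isotonic regression with no regret, the main theorem of Luss, Rosset and Shahar. We fit the two sides of an optimal cut separately and collect in one vector the parts of these fits that fall on the wrong side of the group mean. This vector can be subtracted from the fits and added to the cut, and expanding one square shows that it is zero. No multipliers, derivatives or extremal blocks are used, and the block structure of the solution is a consequence of the proof. Ties are treated completely.

## 1 Introduction

Consider responses $y_1,\dots,y_n\in\mathbb R$ observed at nodes $1,\dots,n$, with a partial order $\preceq$ on the nodes that typically comes from comparing covariates coordinatewise. Isotonic regression finds the solution $\hat y$ of

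$$
\begin{aligned}
\text{minimize}\quad & \sum_{i=1}^n (g_i-y_i)^2\\
\text{subject to}\quad & g_i\le g_j\qquad \forall\, i\preceq j .
\end{aligned}
\tag{1}
$$

Luss, Rosset and Shahar [1] solve (1) by cutting the nodes into two groups with a linear program and recursing on both. Their Theorem 1 says that, in a union of blocks of the optimal solution, such a cut leaves every block whole. Hence no cut ever has to be undone.

The partitioning approach goes back to Maxwell and Muckstadt [2], and several proofs of its correctness are known. The one sketched in [1] and completed in [3] takes a lowest and a highest broken block. It derives contradictory inequalities between their means, using the Karush-Kuhn-Tucker (KKT) conditions.

Closest to the present paper is the approach of Spouge, Wan and Wilbur [4], which we follow in the account of Won and Jung [5]. There one first proves, by perturbing a fit, that its value on each level set is the mean response on that set. This is applied to the lowest level set above the cut, and a parallel argument handles the highest level set below it. The threshold theorem of Hochbaum and Queyranne [6] also rests on small shifts of fitted values. Finally, the result follows quickly from duality once optimal multipliers are available, as in the theory of minimum-norm bases [7, 8].

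Several of these proofs are short. Each, however, first extracts first-order optimality information from (1), in the form of multipliers, level set means or derivative inequalities, and then relates it to the cut.

### 1.1 Contribution

Our proof removes that first stage. It compares the fit with one competitor and the cut with one competitor, both built from the same vector, and it handles the two sides at once. The only outside fact needed is that a nonempty closed convex set has a unique point nearest to a given vector.

The contribution is the argument, since the statement of Lemma 1 below is due to [4, Theorems 3.1 and 3.2]. Comparing a minimizer with its own truncation is an old device, familiar from Stampacchia's method for maximum principles. A truncated fit also appears in [5], where it is shown to be optimal for general convex losses by removing level sets one at a time. The step we have not seen in earlier proofs is to use the part removed by truncation as a feasible direction for the cut problem. This step is what makes the study of level sets unnecessary.

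Section 2 describes the algorithm and contains the whole proof. Section 3 explains why ties call for the wording used in Theorem 2, and Section 4 concludes.

### Notation

A *group* is any set $A$ of nodes, with the induced order. The *weight* $\overline y_A$ of a nonempty group is its mean response. A vector $g\in\mathbb R^A$ is *isotonic* if $g_i\le g_j$ whenever $i\preceq j$ in $A$. A subset of $A$ is an *upper set* if its indicator is isotonic.

As in [1], a nonempty group $B$ is a *block* if $\overline y_U\le\overline y_B$ for every nonempty upper set $U$ of $B$. We call the block *strict* if equality holds only for $U=B$. Inequalities, maxima and minima of vectors are taken coordinatewise.

## 2 Partitioning Algorithm

We set up the fits and the cuts, and then prove that the two are compatible.

### 2.1 Structure

The *fit* $f^A$ of a group $A$ is the isotonic vector in $\mathbb R^A$ nearest to $(y_i)_{i\in A}$. Thus $\hat y$ is the fit of the set of all nodes. A feasible solution of a problem is optimal if it is optimal for a relaxation, which gives the following rule.

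**Gluing.** *If $A$ is divided into groups whose fits together form an isotonic vector on $A$, then this vector is $f^A$.*

By the *optimal blocks* we mean any fixed partition of the nodes into blocks $B$ such that $\hat y=\overline y_B$ on each. The existence of such a partition need not be assumed, as it follows from Corollary 3.

### 2.2 Partitioning

For a nonempty group $\mathcal V$, put $z_i=y_i-\overline y_{\mathcal V}$ for $i\in\mathcal V$. The cut problem is

$$
\begin{aligned}
\text{maximize}\quad & z^Tx\\
\text{subject to}\quad & x \text{ is isotonic on } \mathcal V,\quad -1\le x\le 1 .
\end{aligned}
\tag{2}
$$

This is linear program (5) of [1]. That paper omits redundant constraints and assumes that $\mathcal V$ has no holes, which gives the same feasible set.

A *cut* is a feasible $x$ with entries $\pm1$. Its sides are $\mathcal V^\pm=\{i:x_i=\pm1\}$, and it is *optimal* if it solves (2). Optimal cuts exist, because any feasible $x$ is the average over $\theta\in(-1,1)$ of the cuts with upper side $\{i:x_i>\theta\}$.

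Since $z$ sums to zero, a cut has value $2\sum_{i\in\mathcal V^+}z_i$, and the two *trivial* cuts $x\equiv1$ and $x\equiv-1$ have value zero. So the trivial cuts are optimal exactly when $\mathcal V$ is a block.

---

**Algorithm 1** Recursive partitioning [1]

1. Start with one active group containing all nodes.
2. Choose an active group $\mathcal V$ and compute an optimal cut of it.
3. If the cut is trivial, declare $\mathcal V$ final. Otherwise replace it by the active groups $\mathcal V^-$ and $\mathcal V^+$.
4. Repeat from Step 2 until no group is active, and give each node the weight of its final group.

---

In [1] the cut of largest value is made first. The order plays no role here.

### 2.3 Convergence

Lemma 1 shows that the two sides of an optimal cut can be fitted independently. Both the no-regret theorem and convergence follow from it.

**Lemma 1** *For every optimal cut $x$ of a group $\mathcal V$, we have $f^{\mathcal V^-}\le\overline y_{\mathcal V}\le f^{\mathcal V^+}$, and these two fits together form $f^{\mathcal V}$.*

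**Proof.** Shift the responses so that $\overline y_{\mathcal V}=0$, and thus $y=z$ on $\mathcal V$. Let $u$ be the vector formed by the two fits. Write $u=g+d$, where $d$ holds the entries of the wrong sign:

$$
(g,d)=\begin{cases}\big(\max(u,0),\ \min(u,0)\big)&\text{on }\mathcal V^+,\\[2pt] \big(\min(u,0),\ \max(u,0)\big)&\text{on }\mathcal V^-.\end{cases}
$$

Both $g$ and $d$ are isotonic on each side, and $g^Td=0$.

Take $\varepsilon>0$ with $\varepsilon|d_i|\le1$ for all $i$. Then $x+\varepsilon d$ is isotonic on each side, with values in $[-1,0]$ on $\mathcal V^-$ and in $[0,1]$ on the upper set $\mathcal V^+$. It is therefore feasible for (2), so $z^Td\le0$. Since $u$ is at least as close to $z$ as $g$ is on each side,

$$
0\ \le\ \|z-g\|^2-\|z-u\|^2\ =\ 2z^Td-\|d\|^2\ \le\ -\|d\|^2 .
$$

Hence $d=0$, which is the first claim. It makes $u$ isotonic on $\mathcal V$, and gluing gives $u=f^{\mathcal V}$. ∎

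The lemma allows a side to be empty. Applied to the two trivial cuts of a block, it gives

$$
f^B\equiv\overline y_B\qquad\text{for every block }B. \tag{3}
$$

We now obtain Theorem 1 of [1], with the case of ties made explicit.

**Theorem 2** *Let $\mathcal V$ be a union of optimal blocks. No optimal cut of $\mathcal V$ divides a strict optimal block. More precisely, if an optimal block $B$ meets both sides, then $\overline y_{B\cap\mathcal V^+}=\overline y_B=\overline y_{\mathcal V}$. The optimal cut with the smallest upper side divides no optimal block, strict or not.*

**Proof.** Put $t=\overline y_{\mathcal V}$. By (3) and gluing, $f^{\mathcal V}$ is the restriction of $\hat y$ to $\mathcal V$. Lemma 1 then gives $\hat y\le t$ on $\mathcal V^-$ and $\hat y\ge t$ on $\mathcal V^+$. So no optimal block of weight different from $t$ is divided.

For those of weight $t$, compare the cut with the one whose upper side is $P=\{i\in\mathcal V:\hat y_i>t\}\subseteq\mathcal V^+$. By optimality,

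$$
0\ \le\sum_{i\in\mathcal V^+\setminus P}z_i\ =\sum_{B:\ \overline y_B=t}\ \ \sum_{i\in B\cap\mathcal V^+}(y_i-\overline y_B),
$$

where $B$ ranges over optimal blocks in $\mathcal V$. By the definition of a block, no inner sum is positive, so all of them vanish. This gives the stated equality of weights, which is impossible for a divided strict block. It also shows that $P$ is the upper side of an optimal cut. Since $P$ is a union of optimal blocks and lies in every optimal upper side, the last claim follows. ∎

Convergence requires no rule for breaking ties.

**Corollary 3** *Whichever optimal cuts are chosen, Algorithm 1 returns $\hat y$ after at most $n-1$ splits, without rejoining any nodes. Its final groups form a partition into optimal blocks.*

**Proof.** Each split adds one nonempty group, which bounds the number of splits. Initially the fit of the only group is $\hat y$. By Lemma 1 and induction, the fit of every later group is the restriction of $\hat y$. A final group is a block, so by (3) its fit is its weight. ∎

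## 3 Ties in the subproblems

Some convention on ties is necessary. On a chain of four nodes with $y=(-1,0,0,1)$, we have $\hat y=y$, and $\{1\},\{2,3\},\{4\}$ are optimal blocks. The cut $(-1,-1,1,1)$ is optimal and divides $\{2,3\}$.

The proof in [1] excludes this case when it takes the lower part of a broken block to have strictly larger weight than the upper part. That is strictness, so the first assertion of Theorem 2 is the theorem as proved there.

Strictness costs no generality. Suppose a block $B$ has a nonempty upper set $U\ne B$ with $\overline y_U=\overline y_B$. Then $U$ is a block, since its upper sets are upper sets of $B$. The group $B\setminus U$ has the same weight and is also a block. Indeed, if $W$ is a nonempty upper set of it, then $W\cup U$ is an upper set of $B$, which forces $\overline y_W\le\overline y_B$. By repeating this step, any partition into optimal blocks can be refined to one into strict optimal blocks.

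Ties may also lead a solver to return a fractional solution of (2). By the averaging in Section 2.2, such a solution is a convex combination of optimal cuts. In the setting of Theorem 2, it is therefore also constant on every strict optimal block in $\mathcal V$.

## 4 Conclusion

The no-regret property of isotonic partitioning comes down to the inequalities $\|d\|^2\le2z^Td\le0$. The first holds because the misplaced part $d$ can be removed from the fits. The second holds because a positive multiple of $d$ can be added to the cut. The stopping rule, the convergence of the algorithm and the division of the solution into blocks all follow from this one exchange.
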